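# An Exchange Argument for Plug-in Neyman-Pearson Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tong (2013) bounded the excess type II error of a classifier that thresholds a ratio of kernel density estimates at a data-driven level. That proof and its later refinement first locate the estimated threshold relative to the oracle threshold. We give a proof that never compares the two. It rests on one deterministic inequality, which exchanges the points that the classifier misses for those that it wrongly includes. The only results quoted are the inequalities of Hoeffding and Bernstein. We recover the explicit oracle inequality with smaller constants, and we obtain the convergence rate without the detection condition. We also make explicit a boundary term that the original proof takes to be zero. The term vanishes for kernels oriented into the domain, and an example shows that it cannot be dropped in general.

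**Keywords:** Neyman-Pearson paradigm, plug-in classifier, oracle inequality, margin assumption, detection condition

## 1. Introduction

A plug-in classifier with a prescribed type I error has two estimated parts, a score and a threshold. This paper shows that its type II error can be analyzed without asking how accurate the threshold is.

### 1.1 Neyman-Pearson Oracle Inequalities

Let $P_0$ and $P_1$ be the feature distributions of two classes, with densities $p_0$ and $p_1$. A classifier $\phi=\mathbb 1_A$ has type I error $R_0(\phi)=P_0(A)$ and type II error $R_1(\phi)=1-P_1(A)$. In Neyman-Pearson (NP) classification, one minimizes $R_1$ subject to $R_0\le\alpha$. The oracle $\phi^*$ thresholds the ratio $r=p_1/p_0$ at a level $C^*_\alpha$.

Tong (2013) estimates $r$ by kernel methods and chooses a threshold $\hat C_\alpha$ from held-out class 0 data. Theorem 2 of that paper, its main result, concerns the resulting classifier $\hat\phi$. It assumes $\beta$-smooth densities on $[-1,1]^d$, a margin assumption of order $\bar\gamma$, and a detection condition of order $\underline\gamma$. It states that with probability at least $1-3\delta$,

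$$R_1(\hat\phi)-R_1(\phi^*)\le 2C_0\left[(2d_n/C_1)^{1/\underline\gamma}+2T_{m,n}\right]^{1+\bar\gamma}+2C_\alpha^*d_n, \tag{1}$$

and that, for sample sizes $m,n\ge1/\delta$,

$$R_1(\hat\phi)-R_1(\phi^*)\le\bar C\left[\left(\frac{\log n}{n}\right)^{\min\left(\frac12,\frac{1+\bar\gamma}{2\underline\gamma},\frac{\beta(1+\bar\gamma)}{2\beta+d}\right)}+\left(\frac{\log m}{m}\right)^{\frac{\beta(1+\bar\gamma)}{2\beta+d}}\right]. \tag{2}$$

Here $T_{m,n}$ bounds the error of the score, and $d_n$ is the safety margin subtracted from $\alpha$. Both are defined in Section 3.

The original proof controls the type I error from both sides by the Vapnik-Chervonenkis (VC) inequality and a limiting argument. It uses the detection condition to turn this into bounds on $\hat C_\alpha-C_\alpha^*$. It then splits each half of a symmetric difference into points near the oracle level and points far from it.

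Zhao et al. (2016) replaced VC theory by order statistics, and reorganized the proof so that a one-sided detection condition suffices. They still bound $\hat C_\alpha$ in terms of $C_\alpha^*$. Tong et al. (2020) use a conditional form of the detection condition, and Lei (2014) and Scott (2019) impose similar conditions for related criteria. For a different problem, set-valued classification with a constraint on expected size, Chzhen et al. (2019) obtain rates without such a condition when the scores have continuous distributions.

### 1.2 Exchange in Place of Threshold Detection

For any sets $A,B$ and any number $t$,

$$P_1(B)-P_1(A)=t\,[P_0(B)-P_0(A)]+\int_{B\setminus A}(r-t)\,dP_0+\int_{A\setminus B}(t-r)\,dP_0, \tag{3}$$

because $dP_1=r\,dP_0$. Think of $A$ as the plug-in region and $B$ as the oracle region. With $t=C_\alpha^*$, this is the classical computation behind the Neyman-Pearson Lemma, and it is the decomposition used by Tong (2013).

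We take $t$ to be *the largest value of $r$ among the missed points $B\setminus A$*. The first integral is then nonpositive. Every point of $A$ has a higher estimated score than every missed point, so the second integrand is at most twice the error of the score. One use of the margin assumption finishes the bound. Threshold localization, the near and far decompositions, the VC inequality and the limiting argument all drop out.

Two ingredients have precedents. Combining a sup-norm error with the margin assumption is standard when the threshold is known (Audibert and Tsybakov, 2007). Pairing missed items with wrongly selected ones appears in the analysis of top-$K$ rules by Chzhen (2019). Our kernel estimate uses the usual grid argument, as does Tong's, and we claim no novelty for it.

### 1.3 The Boundary of the Domain

The proof of (1) and (2) in Tong (2013) uses the usual kernel bias bound at every point of the cube. That bound can fail near the boundary. We therefore analyze the same classifier while keeping track of the set $N$ on which it fails. When $N$ is empty, as the original proof presumes, our theorem contains (1) and (2). Orienting the kernel inward makes $N$ empty with no further assumption on the densities. Some such provision is needed, since without one (2) is false. Section 3.3 proves these two facts, which are not used in the main proof.

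Section 2 fixes notation, and Section 3 proves the main theorem. Section 4 applies the same argument to the classifier based on the regression function. The kernel estimate is proved in the Appendix.

## 2. Notations and Definitions

All feature distributions are supported on $\mathcal X=[-1,1]^d$, and all sets and functions are measurable. Fix $\alpha,\delta\in(0,1)$. As in Tong (2013), we assume that there is a level $C_\alpha^*$ for which

$$A^*=\{r\ge C_\alpha^*\}\quad\text{satisfies}\quad P_0(A^*)=\alpha,$$

and we put $\phi^*=\mathbb 1_{A^*}$.

For $\beta>0$, write $\lfloor\beta\rfloor$ for the greatest integer strictly below $\beta$. The Hölder class $\Sigma(\beta,L)$ consists of the $\lfloor\beta\rfloor$ times continuously differentiable functions $f$ whose Taylor polynomials $f_x$ of degree $\lfloor\beta\rfloor$ satisfy

$$|f(x')-f_x(x')|\le L\|x'-x\|^\beta\qquad(x,x'\in\mathcal X).$$

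Throughout, the kernel $K$ is $L'$-Lipschitz on $\mathbb R^d$ and *$\beta$-valid*: it vanishes outside $[-1,1]^d$, and $\int Kw=w(0)$ for every polynomial $w$ of degree at most $\lfloor\beta\rfloor$. Set

$$\kappa=\int\|z\|^\beta|K(z)|\,dz,\qquad \Gamma(f)=\sqrt{12d\|f\|_\infty}\,\|K\|_2+2d\|K\|_\infty+\sqrt d\,L'.$$

For a sample size $n\ge2$, let

$$h_n=\left(\frac{\log n}{n}\right)^{\frac1{2\beta+d}},\qquad u_n=\sqrt{\frac{\log(n/\delta)}{nh_n^d}},\qquad d_n=2\sqrt{2\,\frac{\log(2en)+\log(2/\delta)}{n}}.$$

Then $h_n<1$ and $u_n=h_n^\beta\sqrt{\log(n/\delta)/\log n}\ge h_n^\beta$.

**Definition 1 (Margin Assumption)** *A function $f$ satisfies the margin assumption of order $\bar\gamma>0$ at level $C$, with constant $C_0$, if $P_0(|f-C|\le s)\le C_0s^{\bar\gamma}$ for all $s\ge0$.*

We quote two inequalities for the mean $\bar W$ of $n$ i.i.d. copies of a variable $W$ (Boucheron et al., 2013, Chapter 2). Let $s>0$.

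- *Hoeffding.* If $0\le W\le1$, each of the events $\bar W\ge\mathbb EW+s$ and $\bar W\le\mathbb EW-s$ has probability at most $e^{-2ns^2}$.
- *Bernstein.* If $|W|\le b$ and $\mathbb EW^2\le v$, then $|\bar W-\mathbb EW|\le\sqrt{2vs/n}+bs/(3n)$ with probability at least $1-2e^{-s}$.

## 3. Plug-in Based on the Density Ratio

We first treat an arbitrary score and threshold, and then insert the estimated ones.

### 3.1 Score and Threshold Fixed

The following lemma compares a level set $A$ of the score with a set $B$ that is nearly the oracle region. The case to keep in mind is $a=0$, $B=A^*$ and $N=\emptyset$.

**Lemma 1 (Exchange Inequality)** *Suppose that $r\le M$, and that $r$ satisfies the margin assumption at level $C_\alpha^*$. Let $|\hat r-r|\le T$ outside a set $N$, and let $A=\{\hat r\ge c\}$ for any $c\le+\infty$. If $a\ge0$ and $\{r>C_\alpha^*+a\}\subset B\subset A^*$, then*

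$$P_1(B)-P_1(A)\le M\,[P_0(B)-P_0(A)]_++2TC_0(a+2T)^{\bar\gamma}+MP_0(N).$$

**Proof** If $B\setminus A\subset N$, the left side is at most $P_1(N)\le MP_0(N)$. Otherwise, use (3) with

$$t=\sup\{r(x):x\in B\setminus(A\cup N)\}\in[C_\alpha^*,M].$$

The first term of (3) is at most $M[P_0(B)-P_0(A)]_+$. The two integrals have disjoint domains and integrands at most $M$, so together they receive at most $MP_0(N)$ from $N$. Outside $N$, the first integrand is nonpositive.

For the second integrand, let $y\in A\setminus(B\cup N)$. Every $x\in B\setminus(A\cup N)$ satisfies

$$r(x)-T\le\hat r(x)<c\le\hat r(y)\le r(y)+T,$$

so $t-r(y)\le2T$. Since $t\ge C_\alpha^*$ and $y\notin B$, we also have $C_\alpha^*-2T\le r(y)\le C_\alpha^*+a$. By the margin assumption, such points $y$ have $P_0$-mass at most $C_0(a+2T)^{\bar\gamma}$. ■

The threshold $c$ enters this bound only through $P_0(A)$. A lower bound on that probability is therefore all we need from an estimated threshold.

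### 3.2 Score and Threshold Estimated

The data are three independent i.i.d. samples: $X_1^-,\dots,X_n^-$ from $P_0$, a held-out sample $X_{n+1}^-,\dots,X_{2n}^-$ from $P_0$, and $X_1^+,\dots,X_m^+$ from $P_1$. Define

$$\hat p_0(x)=\frac1{nh_n^d}\sum_{i=1}^nK\left(\frac{X_i^--x}{h_n}\right),\qquad\hat p_1(x)=\frac1{mh_m^d}\sum_{i=1}^mK\left(\frac{X_i^+-x}{h_m}\right).$$

Let $\hat r=\hat p_1/\hat p_0$, with $\hat r=0$ where $\hat p_0=0$. Write $\hat P_0$ for the empirical distribution of the held-out sample.

**Definition 2** *With $\inf\emptyset=+\infty$, the plug-in classifier is $\hat\phi=\mathbb 1_{\hat A}$, where*

$$\hat A=\{\hat r\ge\hat C_\alpha\},\qquad\hat C_\alpha=\inf\{c\in\mathbb R:\hat P_0(\hat r\ge c)\le\alpha-d_n\}.$$

This is the classifier of Tong (2013), with the "smallest" admissible threshold read as an infimum.

**Proposition 1** *For any real-valued score $\hat r$ independent of the held-out sample, with probability at least $1-\delta$,*

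$$P_0(\hat r\ge\hat C_\alpha)\ge\alpha-2d_n\qquad\text{and}\qquad P_0(\hat r>\hat C_\alpha)\le\alpha.$$

**Proof** Condition on $\hat r$. The first claim is trivial if $\alpha\le2d_n$. Otherwise, choose a quantile $q$ with $P_0(\hat r>q)\le\alpha-2d_n\le P_0(\hat r\ge q)$. By Hoeffding's inequality, $\hat P_0(\hat r>q)\le\alpha-d_n$ except with probability at most $e^{-2nd_n^2}\le\delta/2$. Then every $c>q$ is admissible in Definition 2, so $\hat C_\alpha\le q$. This gives the first claim.

Likewise, choose $q'$ with $P_0(\hat r>q')\le\alpha\le P_0(\hat r\ge q')$. Except with probability at most $\delta/2$, we have $\hat P_0(\hat r\ge q')>\alpha-d_n$. Then $\hat C_\alpha\ge q'$, which gives the second claim. ■

The second claim is the type I guarantee $R_0(\hat\phi)\le\alpha$ whenever the score has no atom at $\hat C_\alpha$. The theorem below uses only the first claim, and it needs no assumption about ties.

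**Condition 1** *The densities $p_0,p_1$ belong to $\Sigma(\beta,L)$, and $p_0\ge\mu_{\min}>0$ on $\mathcal X$. The ratio $r$ satisfies the margin assumption of order $\bar\gamma$ at level $C_\alpha^*$, with constant $C_0$.*

**Condition 2 (One-Sided Detection)** *There are positive constants $C_1,\underline\gamma,s^*$ such that $P_0(C_\alpha^*\le r\le C_\alpha^*+s)\ge C_1s^{\underline\gamma}$ for $0<s\le s^*$.*

Condition 2 is the half of Tong's detection condition that Zhao et al. (2016) retain. Let $N$ be the nonrandom set of points of $\mathcal X$ at which either of the bias bounds

$$|\mathbb E\hat p_0-p_0|\le L\kappa h_n^\beta,\qquad|\mathbb E\hat p_1-p_1|\le L\kappa h_m^\beta \tag{4}$$

fails. Fix any constants $C_2\ge\Gamma(p_0)+L\kappa$ and $C_3\ge\Gamma(p_1)+L\kappa$, and put

$$M=\frac{\|p_1\|_\infty}{\mu_{\min}},\qquad\delta_0=C_2u_n,\qquad\delta_1=C_3u_m,\qquad T_{m,n}=\frac{\delta_1+M\delta_0}{\mu_{\min}-\delta_0}.$$

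**Theorem 1** *Assume Condition 1, and let $m,n\ge2$ satisfy $\max(u_m,u_n)<1$. With probability at least $1-3\delta$, the excess type II error $\Delta=R_1(\hat\phi)-R_1(\phi^*)$ obeys the following bounds.*

*(i) If $\delta_0<\mu_{\min}$, then*

$$\Delta\le C_0(2T_{m,n})^{1+\bar\gamma}+2Md_n+MP_0(N).$$

*(ii) If $\delta_0<\mu_{\min}$, Condition 2 holds, and $(2d_n/C_1)^{1/\underline\gamma}\le s^*$, then*

$$\Delta\le C_0\left[(2d_n/C_1)^{1/\underline\gamma}+2T_{m,n}\right]^{1+\bar\gamma}+2C_\alpha^*d_n+MP_0(N).$$

*(iii) If $m,n\ge1/\delta$, then for a constant $\bar C$ independent of $m,n,\delta$,*

$$\Delta\le\bar C\left[\left(\frac{\log n}n\right)^{\min\left(\frac12,\frac{\beta(1+\bar\gamma)}{2\beta+d}\right)}+\left(\frac{\log m}m\right)^{\frac{\beta(1+\bar\gamma)}{2\beta+d}}\right]+MP_0(N).$$

**Proof** Apply Proposition 1, and apply Lemma 2(ii) of the Appendix to each density. In view of (4), with probability at least $1-3\delta$ we have $P_0(\hat A)\ge\alpha-2d_n$ and $|\hat p_j-p_j|\le\delta_j$ outside $N$, for $j=0,1$. Work on this event. If $\delta_0<\mu_{\min}$, then outside $N$,

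$$|\hat r-r|=\frac{|(\hat p_1-p_1)-r(\hat p_0-p_0)|}{\hat p_0}\le T_{m,n}. \tag{5}$$

(i) Since $\Delta=P_1(A^*)-P_1(\hat A)$, this is Lemma 1 with $a=0$ and $B=A^*$.

(ii) Let $a=(2d_n/C_1)^{1/\underline\gamma}$. The band $\{C_\alpha^*\le r\le C_\alpha^*+a\}$ has $P_0$-mass at least $2d_n$ by Condition 2, and at most $C_0a^{\bar\gamma}$ by the margin assumption. As $P_0$ has a density, the band has a subset $S$ of mass exactly $2d_n$. For this set,

$$P_1(S)\le(C_\alpha^*+a)P_0(S)\le2C_\alpha^*d_n+C_0a^{1+\bar\gamma}.$$

The set $B=A^*\setminus S$ has $P_0(B)=\alpha-2d_n\le P_0(\hat A)$, so Lemma 1 gives

$$P_1(B)-P_1(\hat A)\le2T_{m,n}C_0(a+2T_{m,n})^{\bar\gamma}+MP_0(N).$$

Add the two inequalities and use $a^{1+\bar\gamma}\le a(a+2T_{m,n})^{\bar\gamma}$.

(iii) Here $u_n\le\sqrt2h_n^\beta$, $u_m\le\sqrt2h_m^\beta$ and $d_n^2\le48(\log n)/n$. If $\delta_0\le\mu_{\min}/2$, then $T_{m,n}$ is at most a constant times $h_n^\beta+h_m^\beta$, and (i) gives the claim. Otherwise $h_n^\beta>\mu_{\min}/(2\sqrt2C_2)$, and the claim follows from $\Delta\le1$ by enlarging $\bar C$. ■

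Let us compare this result with the original when $N=\emptyset$. For a density $p$, Tong's choice of $C_2$ or $C_3$ is at least

$$\sqrt{48d\|p\|_\infty}\,\|K\|_2+32d\|K\|_\infty+\sqrt d\,L'+2L\kappa,$$

so it is allowed in Theorem 1. Thus (ii) is (1), with $C_0$ in place of $2C_0$. The two size requirements in (ii) are implicit in the original, whose proof divides by $\mu_{\min}-\delta_0$ and applies the detection condition at $(2d_n/C_1)^{1/\underline\gamma}$.

Part (iii) implies (2). It also removes the exponent $(1+\bar\gamma)/(2\underline\gamma)$, along with the detection condition itself. This may seem to conflict with Zhao et al. (2016, Section 2.1 of the arXiv version), who argue that some detection condition is necessary. Their lower bound on the excess error is the $P_1$-mass of a band of values of $r$ that has $P_0$-mass zero. Since $dP_1=r\,dP_0$ on that band, the lower bound is zero as well.

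### 3.3 The Boundary Term

*Its size.* By Lemma 2(i), the set $N$ lies within distance $h=\max(h_m,h_n)$ of the boundary of $\mathcal X$. Hence $P_0(N)\le2^dd\|p_0\|_\infty h$. If $\beta(1+\bar\gamma)\le1$, this is absorbed by the other terms in (iii), and (2) holds for every kernel.

*Its removal.* One-sided kernels are a standard remedy for boundary bias. Take $K$ supported in $[0,1]^d$. An example is the product of $d$ copies of $z(1-z)q(z)\mathbb 1_{[0,1]}(z)$, where the polynomial $q$ represents evaluation at $0$ on polynomials of degree at most $\lfloor\beta\rfloor$, for the inner product with weight $z(1-z)$ on $[0,1]$.

When estimating at $x$, reflect $K$ in each coordinate $j$ for which $x_j>0$. Since the bandwidth is below 1, every kernel window now lies in $\mathcal X$. Reflection preserves $\beta$-validity and all kernel constants, and the same reflection is used throughout each grid cell in the proof of Lemma 2. All proofs therefore apply unchanged, with $N=\emptyset$. This yields (1) and (2) for the whole class of densities considered by Tong (2013).

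*Its necessity without a correction.* Take $d=\beta=1$ and

$$K(z)=\tfrac34(1-z^2)_+,\qquad p_0=\tfrac12,\qquad p_1(x)=\tfrac12(1+x),\qquad\alpha=\tfrac18,\qquad\delta=\tfrac1{10}.$$

Then $r(x)=1+x$ and $C_\alpha^*=7/4$. The margin assumption and the two-sided detection condition hold with $\bar\gamma=\underline\gamma=1$. Let $n=m^2\to\infty$, so that $h_n=o(h_m)$. Inequality (2) would give $\Delta=O(h_m^2)$ with probability at least $0.7$.

Consider the event, also of probability at least $0.7$, on which Proposition 1 and both applications of Lemma 2(ii) hold. For large $m$, we have $\hat r>3/2$ on $[0.6,0.9]$. This interval has $P_0$-mass above $\alpha$, so $\hat C_\alpha>3/2$. On $I=[1-h_m/4,\,1-h_n]$,

$$\mathbb E\hat p_0=\tfrac12,\qquad\mathbb E\hat p_1\le\int_{-1}^{1/4}K\le\tfrac{11}{16}.$$

Thus $\hat r\le11/8+o(1)$ uniformly on $I$, and $I\subset A^*\setminus\hat A$ for large $m$.

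Where they are positive, $\hat p_0$ and $\hat p_1$ are piecewise parabolas whose vertices lie at averages of subsets of the respective samples. Almost surely, no such average is shared by the two samples. So $\hat r$ takes each positive value finitely often, and Proposition 1 gives $P_0(\hat A)\le\alpha$. With $A=\hat A$, $B=A^*$ and $t=7/4$, all three terms on the right of (3) are therefore nonnegative. It follows that

$$\Delta\ge\int_I(r-7/4)\,dP_0=\left(\tfrac1{32}+o(1)\right)h_m.$$

Two events of probability at least $0.7$ must intersect, so (2) fails for large $m$.

## 4. Plug-in Based on the Regression Function

The same argument gives Theorem 3 of Tong (2013), which concerns a mixed sample $(X_1,Y_1),\dots,(X_m,Y_m)$ of i.i.d. pairs. Let $\pi=\mathbb P(Y=1)\in(0,1)$, let $p$ be the density of $X$, and put $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $f=\eta p$. The oracle region can be written as $A^*=\{\eta\ge D_\alpha^*\}$.

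Let $\hat\eta=\hat f/\hat p$ be the Nadaraya-Watson estimator with bandwidth $h_m$, set to zero where $\hat p=0$. Here $\hat f$ is as in Lemma 2, and $\hat p$ is the same estimator with every $Y_i$ replaced by 1. Define $\tilde\phi=\mathbb 1(\hat\eta\ge\hat D_\alpha)$ by applying Definition 2 to $\hat\eta$ and an independent class 0 sample of size $n$. Let $N'$ be the set where the absolute bias of $\hat f$ or $\hat p$ exceeds $L\kappa h_m^\beta$. It is empty for the inward kernels of Section 3.3.

**Condition 3** *The functions $p,f$ belong to $\Sigma(\beta,L)$, with $p\ge\mu'_{\min}>0$ and $\eta\le\nu<1$. The function $\eta$ satisfies the margin assumption of order $\bar\gamma$ at level $D_\alpha^*$.*

**Theorem 2** *Under Condition 3, there is a constant $\bar C$ such that for all $\delta\in(0,1)$ and $m,n\ge1/\delta$, with probability at least $1-2\delta$,*

$$R_1(\tilde\phi)-R_1(\phi^*)\le\bar C\left[\left(\frac{\log n}n\right)^{\frac12}+\left(\frac{\log m}m\right)^{\frac{\beta(1+\bar\gamma)}{2\beta+d}}+P_0(N')\right].$$

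**Proof** By enlarging $\bar C$, we may assume that $m$ exceeds any fixed constant. Apply Lemma 2(ii) to $\hat f$ and $\hat p$ with $\delta/2$ in place of $\delta$, noting that $\log(2m/\delta)\le3\log m$. As in (5), with probability at least $1-\delta$, the error $|\hat\eta-\eta|$ is at most a constant times $h_m^\beta$ outside $N'$.

By Bayes' formula, $r=g(\eta)$, where $g(s)=\frac{1-\pi}{\pi}\frac{s}{1-s}$ on $[0,\nu]$. Extend $g$ to $\mathbb R$ along its tangent lines at the endpoints. Then $g$ is increasing, and both $g$ and its inverse are Lipschitz. Hence $r\le g(\nu)$, and $r$ satisfies the margin assumption of order $\bar\gamma$ at $C_\alpha^*=g(D_\alpha^*)$.

The score $\hat r=g(\hat\eta)$ is within a constant times $h_m^\beta$ of $r$ outside $N'$, and $\tilde\phi$ is the indicator of $\{\hat r\ge g(\hat D_\alpha)\}$. By Proposition 1 applied to $\hat\eta$, this set has $P_0$-mass at least $\alpha-2d_n$ with probability at least $1-\delta$. Apply Lemma 1 with $a=0$ and $B=A^*$, and use $d_n^2\le48(\log n)/n$. ■

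## Appendix A. A Technical Lemma

One estimate serves both sections. Density estimation is the case $Y_i\equiv1$.

**Lemma 2** *Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. in $\mathcal X\times\{0,1\}$, with $n\ge2$. Suppose that $\mathbb P(X_1\in dx,\,Y_1=1)=f(x)\,dx$ on $\mathcal X$, where $f\in\Sigma(\beta,L)$. With $h=h_n$, let*

$$\hat f(x)=\frac1{nh^d}\sum_{i=1}^nY_iK\left(\frac{X_i-x}h\right).$$

*(i) If $x\in\mathcal X$ and the window $x+h\operatorname{supp}K$ lies in $\mathcal X$, then $|\mathbb E\hat f(x)-f(x)|\le L\kappa h^\beta$.*

*(ii) If $u_n\le1$, then $\sup_{\mathcal X}|\hat f-\mathbb E\hat f|\le\Gamma(f)u_n$ with probability at least $1-\delta$.*

**Proof** (i) Since $K$ is $\beta$-valid,

$$\mathbb E\hat f(x)-f(x)=\int K(z)\,[f(x+hz)-f_x(x+hz)]\,dz.$$

On the support of $K$, the bracket is at most $Lh^\beta\|z\|^\beta$ in absolute value.

(ii) For fixed $x$, the variable $W=h^{-d}Y_1K((X_1-x)/h)$ satisfies

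$$|W|\le\|K\|_\infty h^{-d},\qquad\mathbb EW^2\le\|f\|_\infty\|K\|_2^2h^{-d}.$$

Bernstein's inequality with $s=6d\log(n/\delta)$ shows that, except with probability at most $2(\delta/n)^{6d}$,

$$|\hat f(x)-\mathbb E\hat f(x)|\le\sqrt{12d\|f\|_\infty}\,\|K\|_2\,u_n+2d\|K\|_\infty u_n^2. \tag{6}$$

Partition $\mathcal X$ into $(2n^4)^d$ cubic cells of side $n^{-4}$, assigning each shared face to the lower cell. By a union bound, (6) holds at all cell centers except with probability at most $2^{d+1}n^{-2d}\delta^{6d}\le\delta$.

On each cell, $\hat f-\mathbb E\hat f$ is $2L'h^{-d-1}$-Lipschitz, so it differs from its value at the center by at most $\sqrt d\,L'n^{-4}h^{-d-1}$. This is at most $\sqrt d\,L'h^\beta\le\sqrt d\,L'u_n$, because

$$h^{d+1+\beta}\ge h^{2(2\beta+d)}=\left(\frac{\log n}n\right)^2\ge n^{-4}.$$

Add this to (6) and use $u_n^2\le u_n$. ■
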